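# A Capacity Lower Bound and a Packing Limit for Trains of Interacting Solitons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower bound on the per soliton capacity is proved for arbitrarily long trains of interacting solitons. It is derived directly from the nonlinear Schrödinger equation, with distributed noise of bounded power and integrable correlation. The trains are exact multi-soliton waveforms with one independent amplitude per time slot. The amplitude density is bounded, compactly supported in $(0,\infty)$, and satisfies an explicit packing inequality. For a fixed density and fibre length, the bound is $\frac12\log\mathrm{SNR}-O(1)$ as the noise decreases, uniformly in the number of solitons. Without noise, such a train stays confined to its block of slots at all distances. If the inequality is strictly violated, no long multi-soliton waveform with those amplitudes does. The critical mean amplitude is $\pi^2/2$.

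## I. Introduction

Propagation in a lossless optical fibre is described by the nonlinear Schrödinger equation (NLSE), which is solved by the nonlinear Fourier transform (NLFT) [1]. The discrete eigenvalues of this transform are conserved, and Hasegawa and Nyu proposed them as carriers of information [2]. In the simplest such system, each time slot holds one soliton whose amplitude is the symbol.

Achievable rates for this system were estimated from Gaussian noise models in [3], [4]. Shevchenko *et al.* [5] used a noncentral chi-squared model and obtained a lower bound that grows as half the logarithm of the signal-to-noise ratio (SNR). That analysis was extended in [6], [7]. In all of these works the channel law comes from perturbation theory, and the interaction between slots is neglected or approximated. Kazakopoulos and Moustakas [8] retain the interactions but work to leading order in the noise. Since the noise energy in a block grows with its length, such an expansion does not by itself control long trains at a fixed SNR.

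In this paper we ask how closely amplitude-modulated solitons can be packed, and whether the logarithmic bound of [5] survives their interaction. For amplitudes with law $\mu$ and slots of unit length, both answers are expressed through

$$
\Lambda(p)\triangleq p-2\int G(p,A)\,d\mu(A),\qquad G(p,A)\triangleq\log\left|\frac{p+A}{p-A}\right|. \tag{1}
$$

Suppose that $\mu$ has a bounded density with compact support in $(0,\infty)$, and that $\Lambda>0$ on the support. We construct trains whose eigenfunctions, without noise, stay localised near their own slots at every distance (Theorem 1). If instead $\Lambda$ is negative somewhere, a positive fraction of the energy lies outside the block on average over distance, whatever the norming constants (Theorem 2). Our main result is that the former trains carry at least $\frac12\log\mathrm{SNR}-C(1+L^2)$ nats per soliton over a noisy fibre of length $L$, under the noise assumptions (3) below (Theorem 3). The constant $C$ depends only on $\mu$. We know of no earlier per soliton bound that is proved from the stochastic NLSE uniformly in the length of the train.

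Several ingredients have precedents. Unequal amplitudes are known to weaken soliton interaction [9]. The inequality $\Lambda\ge0$ is implicit in the formal spectral theory of soliton gases of El and Tovbis [10], where equality defines a condensate, and the associated potential theory is developed in [11]. Soliton positions corrected by pairwise shifts are studied in [12], [13] for the KdV equation and the Toda lattice. We also use the pole-flipping device of [14], the largest-minor argument of [15], and the rank bound for perturbed identity matrices discussed in [16].

## II. The Master Equation and the Soliton Train

### A. Waveform channel

A block of $N$ symbols is transmitted, and time $t$ is measured in symbol periods. In the dimensionless units of [5], the field obeys

$$
dq=i\left(\tfrac12q_{tt}+|q|^2q\right)dz+dW,\qquad 0\le z\le L, \tag{2}
$$

and the receiver observes $r(t)\triangleq q(L,t)$, $t\in\mathbb R$. The noise $W$ is a circularly symmetric Wiener process in $z$ with values in $H^3(\mathbb R)$. It is independent of the input and has covariance

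$$
\mathbb E\big[dW(t)\,\overline{dW(t')}\big]=2D\,\kappa(t,t')\,dz .
$$

We assume that

$$
\sup_t\int|\kappa(t,t')|\,dt'\le1,\qquad \sigma^2\triangleq DL\le1,\qquad 2\sigma^2\int\kappa(t,t)\,dt\le N. \tag{3}
$$

The last condition limits the mean noise energy to one per slot. For example, (3) allows white noise passed through a Gaussian filter and smoothly gated to the block, with any bandwidth up to order $\sigma^{-2}$. Equation (2) has a unique global solution for $H^1$ data [17]. Since $H^1\subset L^\infty$, Gronwall's inequality shows that $H^3$ regularity persists.

With $\sigma_3=\operatorname{diag}(1,-1)$, let

$$
Q=\begin{pmatrix}0&q\\-\bar q&0\end{pmatrix},\quad U=\frac p2\sigma_3+Q,\quad V=\frac{ip^2}4\sigma_3+\frac{ip}2Q+\frac i2\begin{pmatrix}|q|^2&q_t\\ \bar q_t&-|q|^2\end{pmatrix}.
$$

The noiseless NLSE is equivalent to $U_z-V_t+[U,V]=0$. The NLFT is based on the equation

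$$
v_t=Uv. \tag{4}
$$

The usual spectral parameter is $ip/2$, so the soliton $A\operatorname{sech}(At)$ has the eigenvalue $p=A$.

### B. Soliton train

We recall the standard description of $N$-solitons [1], [18]. For distinct $A_k>0$ and norming constants $b_k\ne0$, put

$$
\beta_k=b_ke^{-A_kt-iA_k^2z/2},\qquad B_k(p)=\frac{p-A_k}{p+A_k},\qquad B=\prod_kB_k .
$$

There is a unique rational $2\times2$ matrix, with columns $m(p)$ and $n(p)$, that is analytic for $\operatorname{Re}p\ge0$, unitary on the imaginary axis, equal to $I$ at infinity, has determinant $B$, and satisfies $m(A_k)=\beta_kn(A_k)$. The function $q=-\lim_{p\to\infty}pn_1$ solves the noiseless NLSE and has energy $2\sum_kA_k$. Moreover,

$$
|q|^2=\partial_t^2\log\tau,\qquad \tau=\det\left[\frac{1+\beta_j\bar\beta_k}{A_j+A_k}\right]. \tag{5}
$$

At $p=A_k$, equation (4) has an eigenfunction $f_k$ with

$$
f_{k,i}f_{k,j}=\frac{m_i(A_k)\,n_j(A_k)}{B'(A_k)},\qquad \int f_{k,1}f_{k,2}\,dt=1. \tag{6}
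$$

The rational function $m_1n_1/B$ behaves as $-q/p$ at infinity, and by unitarity its reflection in the imaginary axis is $-m_2n_2/B$. Summing its residues at the points $\pm A_k$ gives

$$
|q|\le\sum_k|f_k|^2. \tag{7}
$$

The transmitter maps $(A_1,\dots,A_N)$ to the $N$-soliton with

$$
b_k=-e^{kA_k}\,\frac{\prod_{j<k}B_j(A_k)}{\prod_{j>k}B_j(A_k)}. \tag{8}
$$

We call this waveform *the train*. The products in (8) compensate for the displacement of each soliton by all the others. At high power the train reduces to the sum of sech pulses used in [5], as shown after Theorem 1.

The amplitudes are independent with a common law $\mu$ on $(0,\infty)$. We always assume that $\mu$ has a bounded density and a finite mean $\sigma_{\rm S}^2$. By scaling, $\int_0^\infty G(p,A)^2dA$ is a finite multiple of $p$. Hence $G\in L^2(\mu\otimes\mu)$, and $\Lambda$ is continuous with $\Lambda(0^+)=0$ and $\Lambda(\infty)=\infty$.

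We call $\mu$ **admissible** if its support lies in an interval $[a_-,a_+]\subset(0,\infty)$ and $\Lambda>0$ on the support. Dilating the amplitudes leaves $G$ unchanged, so any $\mu$ with such a support becomes admissible at sufficiently high power.

As in [5], the SNR is measured by $\rho\triangleq\sigma_{\rm S}^2/\sigma_{\rm N}^2$, where $\sigma_{\rm N}^2=DL/2$.

## III. Main results

The per soliton capacity is the supremum of $N^{-1}I(A_1,\dots,A_N;r)$ over amplitude laws with a given mean, so every such law provides a lower bound. We first localise the eigenfunctions of the train, then determine the packing limit, and finally add the noise. Logarithms are natural. The positive constants $C$ and $c$ may change from line to line and depend only on $\mu$ and on the decay rates chosen below.

The first two lemmas concern the following problem. We are given finitely many points $A_j\in[a_-,a_+]$, numbers $c_j\neq0$, and matrix units $E_j\in\{E_{12},E_{21}\}$. A *solution* is a rational matrix $M(p)$ with $\det M=1$ and $M(\infty)=I$ that is unitary on the imaginary axis. It must be analytic for $\operatorname{Re}p\ge0$ except at the $A_j$, where

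$$
H_j(p)\triangleq M(p)\Big(I-\frac{c_jE_j}{p-A_j}\Big)
$$

must be analytic. Thus one column of $M$ is analytic at $A_j$, with value $w_j$, and the other has residue $c_jw_j$.

**Lemma 1.** *Suppose that the $A_j$ are at least $3\delta$ apart, where $\delta\le a_-/3$. Put*

$$
\epsilon_j=\min\{1,3|c_j|/\delta\},\qquad K=(3a_+/\delta)^{\sum_j\epsilon_j}.
$$

*Then a solution satisfies $\|M(p)\|\le K$ whenever $\operatorname{Re}p\ge0$ and $|p-A_j|\ge\delta$ for all $j$. Also $|w_j|\le K$.*

*Proof.* Remove from the closed half-plane the open discs of radius $\delta$ about those $A_j$ with $\epsilon_j<1$. On the remaining region,

$$
\psi=\log\|M\|+\sum_j\epsilon_j\log|B_j|
$$

is continuous and subharmonic, because $B_jM$ is analytic at $A_j$. It vanishes on the imaginary axis and at infinity.

Fix a removed disc. The function

$$
\chi=\log\|H_j\|-\epsilon_j\log|p+A_j|+\sum_{i\ne j}\epsilon_i\log|B_i|
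$$

is subharmonic for $|p-A_j|\le2\delta$, and

$$
\big|\psi-\chi-\epsilon_j\log|p-A_j|\big|\le\frac{|c_j|}{|p-A_j|}.
$$

The maximum principle for $\chi$ gives

$$
\max_{|p-A_j|=\delta}\psi\le\max_{|p-A_j|=2\delta}\psi-\epsilon_j\log2+\frac{3|c_j|}{2\delta}<\max_{|p-A_j|=2\delta}\psi .
$$

The larger circle lies in the region, so $\psi$ cannot attain its maximum on the smaller one. Hence $\psi\le0$. The bound on $M$ follows from $|B_j|^{-1}\le3a_+/\delta$. The bound on $w_j$ follows from the maximum principle for the analytic column. ∎

**Lemma 2.** *Let $M$ be a solution, and let $\tilde M$ be a solution with one additional pole $(A,c_*,E)$. Suppose that the enlarged data satisfy Lemma 1 with constants $\delta$ and $K$. Then*

$$
\|\tilde MM^{-1}-I\|\le\frac{2|c_*|K^2}{|p-A|}\quad(\operatorname{Re}p\ge0),\qquad |\tilde w_j|\le\Big(1+\frac{|c_*|K^2}\delta\Big)|w_j| .
$$

*Proof.* The matrix $P=\tilde MM^{-1}=\tilde H_jH_j^{-1}$ is analytic at every old pole $A_j$. It has a simple pole at $A$. Since $\|M^{-1}\|=\|M\|$, the residue has norm at most $|c_*|K^2$. On the imaginary axis $P$ is unitary with determinant one. Its only other pole is therefore at $-A$, with a residue of the same norm. Partial fractions give the first bound, and $\tilde w_j=P(A_j)w_j$ gives the second. ∎

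These lemmas control the train at all distances and for all lengths.

**Theorem 1.** *Let $\mu$ be admissible and let $0<g<\min_{\operatorname{supp}\mu}\Lambda$. There is a stationary sequence of random variables $R_k\ge0$ with finite mean such that, almost surely, the noiseless train satisfies*

$$
|f_k(z,t)|^2\le e^{R_k-g|t-k|} \tag{9}
$$

*for all $N$, all $1\le k\le N$, and all real $z,t$. In particular, the supremum over $z$ of the energy outside $[0,N+1]$ is bounded in probability as $N\to\infty$.*

*Proof.* Extend $(A_k)$ to a two-sided i.i.d. sequence, and fix $g<g_1<g_2<\min_{\operatorname{supp}\mu}\Lambda$. Given $t$, choose the *cut* $x\in\{0,\dots,N\}$ that minimises $u=\operatorname{dist}(t,[x,x+1])$. Put

$$
B_-=\prod_{j\le x}B_j,\qquad B_+=\prod_{j>x}B_j,\qquad M=(m/B_-,\;n/B_+).
$$

Then $M$ is a solution. For $k\le x$ we have $E_k=E_{21}$ and $c_k=\beta_kB_+(A_k)/B_-'(A_k)$. For $k>x$ we have $E_k=E_{12}$ and $c_k=\beta_k^{-1}B_-(A_k)/B_+'(A_k)$. By (6) and (8),

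$$
|f_k|^2=|c_k||w_k|^2,\qquad c_k=-2A_k\,e^{-A_k|t-k|\mp iA_k^2z/2}\prod_jB_j(A_k)^{-2}. \tag{10}
$$

Here $j$ runs over the indices strictly between $k$ and $x+\frac12$, and the upper sign applies to $k\le x$.

Call $d=|k-x-\frac12|+\frac12$ the *rank* of $k$. The product in (10) has $d-1$ factors and involves no soliton of higher rank. Consequently, if solitons are deleted in decreasing order of rank and (8) is recomputed, the surviving $c_k$ do not change. Lemma 2 thus applies to consecutive shortened trains.

For every $z$,

$$
|c_k|\le\hat c_k\,e^{-g_2u},\qquad \hat c_k\triangleq2a_+\exp\Big(-\sum_j\big[A_k-2G(A_k,A_j)\big]\Big),
$$

where we used $A_k\ge\Lambda(A_k)>g_2$. Conditionally on $A_k$, the summands are i.i.d. with mean $\Lambda(A_k)$. They have a uniformly bounded exponential moment, because the density is bounded. Chernoff's inequality gives

$$
\mathbb P\big(\hat c_k>e^{-g_2d}\big)\le Ce^{-cd}.
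$$

Put $\delta_l=e^{-l^{1/4}}$. Call a cut $x\in\mathbb Z$ *good at scale $l$* if the amplitudes of rank at most $l$ are at least $3\delta_l$ apart, and $\hat c_k\le e^{-g_2d}$ for all $k$ of rank $d\ge l^{1/4}$. This fails with probability at most $Ce^{-cl^{1/4}}$.

Fix a large constant $\ell_*$. Let $\ell_x\ge\ell_*$ be the least integer such that $x$ is good at all scales $l\ge\ell_x$. The sequence $(\ell_x)$ is stationary and has finite moments of all orders. For $l\ge\ell_x$, the poles of rank at most $l$ satisfy $\sum_j\epsilon_j\le Cl^{1/4}$ with $\delta=\delta_l$. Lemma 1 therefore holds for them with $K_l=e^{C\sqrt l}$.

Fix $k$ of rank $d$, and put $l=\max\{d,\ell_x\}$. In the train shortened to ranks at most $l$, we have $|w_k|\le K_l$. Restore the other solitons in increasing order of rank. By Lemma 2, one of rank $d'>l$ multiplies $|w_k|$ by at most $1+e^{-g_2d'}K_{d'}^2/\delta_{d'}$. If $\ell_*$ is large, the product of these factors is at most 2. Thus

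$$
|f_k|^2\le4K_l^2\,\hat c_k\,e^{-g_2u}.
$$

If $d\ge\ell_x$, then $\hat c_k\le e^{-g_2d}$. Otherwise, separation at scale $\ell_x$ gives $\hat c_k\le\exp(C\ell_x^{5/4})$. In both cases,

$$
|f_k|^2\le\exp\big(C\ell_x^2-g_1(d+u)\big).
$$

Since $d+u\ge|t-k|$ and $d\ge|x-k|$, this proves (9) with

$$
R_k=\sup_{x\in\mathbb Z}\big(C\ell_x^2-(g_1-g)|x-k|\big).
$$

A union bound shows that $\mathbb ER_k<\infty$.

By (7) and (9), the $L^2$ norm of $q$ outside $[0,N+1]$ is at most

$$
C\sum_{j\ge1}e^{R_j-gj}+C\sum_{j\ge1}e^{R_{N+1-j}-gj}.
$$

Each series converges almost surely and has a law independent of $N$. ∎

To compare the train with the signal of [5], fix $N$ and replace each $A_j$ by $sA_j$, with $s\to\infty$. For $|t-k|\le\frac12$ and $j\ne k$, (10) gives $c_j/s=O(e^{-sa_-/2})$. Applying Lemma 2 in the variable $p/s$, starting from the single soliton $k$, yields

$$
q(z,t)=sA_k\operatorname{sech}\big(sA_k(t-k)\big)\,e^{is^2A_k^2z/2}+O\big(se^{-sa_-/2}\big)
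$$

in slot $k$, uniformly in $z$.

The next theorem shows that the sign condition on $\Lambda$ is not a consequence of the particular choice (8).

**Theorem 2.** *Suppose that $\Lambda(p)<0$ for some $p>0$. Then there is $\varepsilon>0$ such that, almost surely, the following holds for all large $N$. For every noiseless $N$-soliton with amplitudes $A_1,\dots,A_N$ and every interval of length $N+1$, the energy outside the interval, averaged over $z\in(0,\infty)$, is at least $\varepsilon N$.*

*Proof.* Since $\partial_p^2G>0$, the function $\Lambda$ is concave on each interval outside the support of $\mu$. In view of its limits at $0$ and $\infty$, it is negative at some positive point of the support. For a sufficiently short interval $J$ around that point,

$$
\theta\triangleq2\int_J\!\int_{J^c}G\,d\mu\,d\mu-\int_Jp\,d\mu=-\int_J\Lambda\,d\mu-2\int_J\!\int_JG\,d\mu\,d\mu>0,
$$

because the last double integral is $o(\mu(J))$.

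The numbers $A_k^2$ are almost surely rationally independent. By Weyl's equidistribution theorem, the average $\langle\cdot\rangle$ over $z$ equals the average over independent uniform phases of the $\beta_k$. For disjoint index sets, write $G(S,S')=\sum_{j\in S,\,k\in S'}G(A_j,A_k)$.

Expand (5) in minors and use Cauchy's determinant formula. Only principal minors survive the averaging, so

$$
\langle\tau\rangle=\tau_0\sum_Se^{2\Phi_S(t)},\qquad \Phi_S(t)=\sum_{k\in S}\log|\beta_k|+G(S,S^c),
$$

where $\tau_0=\det[1/(A_j+A_k)]$. In each phase, $\tau$ is a positive trigonometric polynomial of degree one. For such a polynomial, the logarithm of the mean exceeds the mean of the logarithm by between $0$ and $\log2$. Averaging one phase at a time, we find

$$
|\Psi(t)-2\max_S\Phi_S(t)|\le N\log2,\qquad \Psi\triangleq\langle\log(\tau/\tau_0)\rangle. \tag{11}
$$

By (5), the mean energy to the right of $t$ is $-\Psi'(t)$, and that to the left is $\Psi'(t)+2\sum_kA_k$.

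Translate the interval to $[0,N+1]$, and suppose that the mean energy outside it is less than $\varepsilon N$. Put $t_-=-1/\varepsilon$ and $t_+=N+1+1/\varepsilon$, and let $S_\pm$ maximise $\Phi_S(t_\pm)$. The slope of $\Phi_S$ is $-\sum_SA_k$. Comparing (11) at $N+1$ and $t_+$, and then at $t_-$ and $0$, gives

$$
\sum_{S_+}A_k\le2\varepsilon N,\qquad \sum_{S_-^c}A_k\le2\varepsilon N .
$$

Let $X=S_+\cup S_-^c$. Counting amplitudes below and above $\sqrt\varepsilon$ separately gives $|X|\le C\sqrt\varepsilon N$ for large $N$.

Put $\Pi_0=\{k:A_k\in J\}$ and $\Pi=\Pi_0\setminus X$. By maximality, $\Phi_{S_+\cup\Pi}(t_+)\le\Phi_{S_+}(t_+)$ and $\Phi_{S_-\setminus\Pi}(t_-)\le\Phi_{S_-}(t_-)$. Adding these inequalities eliminates the norming constants:

$$
2G(\Pi,\Pi^c)-2G(\Pi,S_+)-2G(\Pi,S_-^c)\le(t_+-t_-)\sum_\Pi A_k .
$$

The strong law for U-statistics gives $\sum_{j\ne k}G(A_j,A_k)^2\le CN^2$ for large $N$. By the Cauchy–Schwarz inequality, pairs with an index in $X$ contribute at most $C\varepsilon^{1/4}N^2$ to any sum of $G$. Hence

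$$
\frac{2G(\Pi_0,\Pi_0^c)-(t_+-t_-)\sum_{\Pi_0}A_k}{N^2}\le C\varepsilon^{1/4}.
$$

The left side does not involve the norming constants and tends almost surely to $\theta$. Choosing $C\varepsilon^{1/4}<\theta$ gives a contradiction. ∎

The two theorems determine the least mean amplitude that supports one confined soliton per slot.

**Corollary 1.** *For every $\sigma_{\rm S}^2>\pi^2/2$ there is an admissible law with mean $\sigma_{\rm S}^2$. If $\sigma_{\rm S}^2<\pi^2/2$, Theorem 2 applies to every law with that mean and a bounded density. It also applies to the exponential law of any mean.*

*Proof.* We use the integrals

$$
\int_0^b\frac{p\,G(p,A)}{\sqrt{b^2-p^2}}\,dp=\pi\Big(A-\sqrt{(A^2-b^2)_+}\Big),\qquad
\int_0^b\frac{b\,G(p,A)}{p\sqrt{b^2-p^2}}\,dp=\pi\arcsin\min\{1,b/A\}.
$$

Both are verified by differentiating in $A$ and comparing the limits at infinity.

Take $b>2\pi$ and the condensate density $A/(2\pi\sqrt{b^2-A^2})$ on $(0,b)$ [10]. It has mass $b/2\pi>1$ and first moment $b^2/8$. By the first integral, it gives $\Lambda=0$ on $(0,b)$. Its restriction to a compact subinterval of mass one is therefore admissible, with mean less than $b^2/8$. Letting $b\downarrow2\pi$ and dilating proves the first claim.

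The two integrals and the inequality $\tan x\ge x$ imply

$$
\int_0^bG(p,A)\frac{\sqrt{b^2-p^2}}p\,dp\ge\frac{\pi^2b}2-\pi A\qquad(A>0).
$$

With $b=2\pi$, every $\mu$ thus satisfies

$$
\int_0^{2\pi}\Lambda(p)\frac{\sqrt{4\pi^2-p^2}}p\,dp\le2\pi\Big(\sigma_{\rm S}^2-\frac{\pi^2}2\Big),
$$

which proves the second claim.

Finally, $G(p,A)\ge2p/A$ for $A>p$. For an exponential law $\int A^{-1}d\mu=\infty$, so $\Lambda(p)/p\to-\infty$ as $p\to0$. ∎

In physical units, the critical symbol rate is $\pi^{-1}\sqrt{\gamma P_{\rm av}/|\beta_2|}$. Here $P_{\rm av}$ is the average power, $\gamma$ the Kerr coefficient, and $\beta_2$ the group velocity dispersion. The Rayleigh input of [5] gives exponential amplitudes, so it violates the packing condition at every power. Any truncation of its shape to a compact subinterval of $(0,\infty)$ is admissible at sufficiently high power.

We now add the noise. We do not need the received waveform to be close to the noiseless one. Instead, we transport each eigenfunction along the noisy field and show that the result almost solves (4).

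Let $q$ solve (2). Let $T(z,t;p)$ be the transfer matrix of (4) from $t$ to $t+1$, and define $Z(z,t;p)$ by $Z_z=VZ$ and $Z(0,t;p)=I$. Both matrices are entire in $p$ and have determinant one. Put

$$
y(z,t)=\int_0^z\big(1+|q(z',t)|\big)\,dz' .
$$

The matrix $Q$ and the last term of $V$ are anti-Hermitian. For complex $|p|\le a_++1$, transfer matrices of (4) over intervals of length at most one are therefore bounded by $C$ for *every* potential, and

$$
\|Z^{\pm1}\|\le e^{C_1y}. \tag{12}
$$

By Cauchy's estimate, $\|\partial_pZ\|\le e^{C_1y}$ for $p\in[a_-,a_+]$. Define

$$
\Theta(z)=Z(z,t+1)^{-1}\,T(z,t)\,Z(z,t),\qquad \Delta(t;p)=\Theta(L)-T(0,t).
$$

Without noise, $\Theta$ is constant and $\Delta=0$.

**Lemma 3.** *Assume (3). For each $t$ there is a random variable $\xi(t)\ge0$ with $\mathbb E\,\xi(t)\le C$ such that, for all $p\in[a_-,a_+]$,*

$$
\|\Delta\|+\|\partial_p\Delta\|\le\sigma\,\xi(t)\,e^{C_1[y(L,t)+y(L,t+1)]}.
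$$

*Proof.* Fix $|p|=a_++1$, and let $T_{s',s}$ be the transfer matrix from $s$ to $s'$. The map $q\mapsto T$ is smooth on $L^2(t,t+1)$. Its first and second variations are

$$
\int T_{t+1,s}\,\delta Q(s)\,T_{s,t}\,ds,\qquad 2\iint_{s<s'}T_{t+1,s'}\,\delta Q(s')\,T_{s',s}\,\delta Q(s)\,T_{s,t}\,ds\,ds' .
$$

All the transfer matrices here are bounded independently of $q$. Itô's formula and the zero-curvature identity give

$$
dT=\big[V(z,t+1)T-TV(z,t)\big]dz+d\mathcal M+\mathcal R\,dz,
$$

where $\mathcal M$ is a martingale and $\mathcal R$ is the Itô correction. Both $\|\mathcal R\|$ and the rate of quadratic variation of $\mathcal M$ are at most $CD\iint_{[t,t+1]^2}|\kappa|\le CD$. Since $Z$ is adapted and continuously differentiable in $z$,

$$
d\Theta=Z(z,t+1)^{-1}\,(d\mathcal M+\mathcal R\,dz)\,Z(z,t).
$$

Let $\mathcal X(z)=e^{-C_1[y(z,t)+y(z,t+1)]}\big(\Theta(z)-\Theta(0)\big)$. By (12), this process is bounded, and the weight absorbs both factors $Z$ in $d\Theta$. The weight is also decreasing. Itô's formula for the Frobenius norm thus gives

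$$
d\|\mathcal X\|_F^2\le d(\text{martingale})+CD\,dz,
$$

so $\mathbb E\|\mathcal X(L)\|\le C\sigma$. Take $\xi(t)$ to be $C/\sigma$ times the mean of $\|\mathcal X(L)\|$ over the circle $|p|=a_++1$, and apply Cauchy's formula. ∎

Equation (4) is not self-adjoint, so an approximate eigenvalue need not be close to a true one. The next lemma bounds the set of approximate eigenvalues directly. Fix $g$ as in Theorem 1 and put $\alpha=g/8$. Fix also a grid $t_i=i+s$ with $0\le s<1$, a slot $k$, and a number $K\ge2$.

A *$K$-quasimode at $p$* is a function $F:\mathbb R\to\mathbb C^2$ that solves (4), with potential $r$, on each cell $[t_i,t_{i+1})$ and has the following properties:

1. $|F(t)|\le Ke^{-\alpha|t-k|}$, and the total variation of $F$ is at most $K$.
2. The norms of its jumps sum to at most $K\sigma$.
3. $\big|\int F_1F_2\,dt\big|\ge\frac12$.

**Lemma 4.** *For every $r\in L^2$, the real numbers $p$ that have a $K$-quasimode are covered by finitely many intervals of total length at most $CK^{11}\sigma$.*

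*Proof.* Define the bilinear form $[F,\tilde F]=\frac12\int(F_1\tilde F_2+F_2\tilde F_1)\,dt$. If $F$ and $\tilde F$ are quasimodes at $p$ and $\tilde p$, then within each cell

$$
\partial_t\det(F,\tilde F)=\tfrac12(p-\tilde p)(F_1\tilde F_2+F_2\tilde F_1).
$$

Integrating and bounding the jumps gives $|p-\tilde p|\,\big|[F,\tilde F]\big|\le2K^2\sigma$.

Let $\eta=c_0K^{-3}$ with $c_0$ small, and let $\nu=\lceil\eta^{-2}\rceil$. Suppose that quasimodes $F^1,\dots,F^\nu$ exist at points at least $2K^2\sigma/\eta$ apart. Then $\big|[F^i,F^j]\big|\le\eta$ for $i\ne j$.

By property 1, each $F^i$ is within $\eta/K$ in $L^1$ of a step function $\hat F^i$ on a fixed mesh of size $\eta/(2K^2)$, supported in $|t-k|\le C\log(K/\eta)$. These step functions form a space of dimension at most $CK^2\eta^{-1}\log(K/\eta)$. This bounds the rank of the matrix

$$
\Gamma_{ij}=[\hat F^i,F^j]\,/\,[F^i,F^i].
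$$

On the other hand, every entry of $\Gamma-I$ has modulus at most $4\eta$, so

$$
\operatorname{rank}\Gamma\ge\frac{|\operatorname{tr}\Gamma|^2}{\|\Gamma\|_F^2}\ge\frac{\nu^2/4}{9\nu/4+16\nu^2\eta^2}\ge c\,\eta^{-2}.
$$

Together these bounds give $K/c_0\le C\log(K^4/c_0)$, which is false for all $K\ge2$ if $c_0$ is small enough. A maximal separated set therefore has fewer than $\nu$ points. The intervals of radius $2K^2\sigma/\eta$ about them form a cover of total length at most $CK^2\eta^{-3}\sigma\le CK^{11}\sigma$. ∎

We can now prove the capacity bound.

**Theorem 3.** *Let $\mu$ be admissible. There is a constant $C$, depending only on $\mu$, such that for every $N\ge1$, every $L>0$, and every noise satisfying (3), the train (8) transmitted through (2) achieves*

$$
\frac1N\,I(A_1,\dots,A_N;r)\ \ge\ \frac12\log\rho-C(1+L^2). \tag{13}
$$

*Proof.* We construct a quasimode at each $A_k$, with a constant $K_k$ whose logarithm is bounded on average.

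*Choice of grid.* Itô's formula and (3) give

$$
\mathbb E\|q(z,\cdot)\|_2^2=2N\sigma_{\rm S}^2+2Dz\int\kappa(t,t)\,dt\le CN.
$$

Put

$$
Y_i=\int_0^L\big(|q(z,t_i)|+|q(z,t_{i+1})|\big)\,dz+\int_{t_i}^{t_{i+1}}|r|\,dt .
$$

By the Cauchy–Schwarz inequality and averaging over $s\in[0,1)$, there is a deterministic $s$ for which

$$
\mathbb E\sum_{i\in\mathbb Z}Y_i^2\le C(1+L^2)N. \tag{14}
$$

*Construction of the quasimode.* Fix $k$, and put $p=A_k$ and $f=f_k(0,\cdot)$. Write

$$
v_i=f(t_i),\quad Z_i=Z(L,t_i),\quad T_i=T(0,t_i),\quad \Delta_i=\Delta(t_i),\quad \Theta_i=T_i+\Delta_i .
$$

Then $v_{i+1}=T_iv_i$ and $T(L,t_i)=Z_{i+1}\Theta_iZ_i^{-1}$. On each cell, let $F$ solve (4) with potential $r$ and initial value $F(t_i)=Z_iv_i$. Its jump at $t_{i+1}$ is $-Z_{i+1}\Delta_iv_i$.

For a sufficiently large constant $C_2$, define

$$
\Omega_i=\big(1+\xi(t_i)\big)\exp\Big(C_2(1+L+Y_i)+\tfrac12R_k-4\alpha|i-k|\Big).
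$$

By (9), (12) and $|F_t|\le C(1+|r|)|F|$, the supremum and the variation of $F$ on cell $i$ are at most $\Omega_i$. By Lemma 3, the jump at $t_{i+1}$ has norm at most $\sigma\Omega_i$.

To check property 3, note that any solution $v$ of (4) on a cell with transfer matrix $T$ satisfies, by variation of constants,

$$
-\int_{t_i}^{t_{i+1}}v_1v_2\,dt=\det\big(Tv(t_i),\,(\partial_pT)v(t_i)\big).
$$

Put $\omega_i(w)=\det\big(Z_iw,(\partial_pZ_i)w\big)$. Applying the identity to $F$ and differentiating the product $Z_{i+1}\Theta_iZ_i^{-1}$, we obtain

$$
-\int_{t_i}^{t_{i+1}}F_1F_2\,dt=\omega_{i+1}(\Theta_iv_i)-\omega_i(v_i)+\det\big(\Theta_iv_i,(\partial_p\Theta_i)v_i\big).
$$

By Lemma 3 and $\sigma\le1$, replacing $\Theta_i$ by $T_i$ changes the right side by at most $\sigma\Omega_i^2$. After this replacement, the right side equals

$$
\omega_{i+1}(v_{i+1})-\omega_i(v_i)-\int_{t_i}^{t_{i+1}}f_{k,1}f_{k,2}\,dt .
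$$

Define

$$
K_k=2+\Big(\sum_i\Omega_i\,e^{\alpha(|i-k|+2)}\Big)^2 .
$$

When $K_k$ is finite, $|\omega_i(v_i)|\le\Omega_i^2\to0$ as $|i|\to\infty$. The sum over cells then telescopes, and (6) gives

$$
\Big|\int F_1F_2\,dt-1\Big|\le K_k\sigma .
$$

Thus $F$ is a $K$-quasimode at $A_k$ whenever $K_k\le K\le1/(2\sigma)$.

*Size of $K_k$.* From the definitions,

$$
\log K_k\le C(1+L)+R_k+2\sup_i\big(C_2Y_i-\alpha|i-k|\big)+2\log\sum_i\big(1+\xi(t_i)\big)e^{-2\alpha|i-k|}.
$$

The second and fourth terms have bounded means. For the third,

$$
\sum_{k=1}^N\sup_i\big(C_2Y_i-\alpha|i-k|\big)\le N+\sum_{i,k}\big(C_2Y_i-1-\alpha|i-k|\big)_+\le N+C\sum_iY_i^2 .
$$

With (14), the positive integers $J_k=\lceil\log K_k\rceil$ therefore satisfy

$$
\sum_{k=1}^N\mathbb EJ_k\le C(1+L^2)N. \tag{15}
$$

*Mutual information.* Condition on $r$ and $J_k$. If $e^{J_k}\sigma\le\frac12$, Lemma 4 confines $A_k$ to a set of length at most $Ce^{11J_k}\sigma$ that is determined by $r$ and $J_k$. Otherwise, the whole interval $[a_-,a_+]$ obeys the same bound. Hence

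$$
h(A_k\mid r,J_k)\le\log\sigma+11\,\mathbb EJ_k+C .
$$

Comparison with the distribution $2^{-j}$ gives $H(J_k)\le\mathbb EJ_k$, and the bounded density gives $h(A_k)\ge-C$. It follows that

$$
I(A_k;r)\ge I(A_k;r,J_k)-H(J_k)\ge-\log\sigma-12\,\mathbb EJ_k-C .
$$

The amplitudes are independent, so $I(A_1,\dots,A_N;r)\ge\sum_kI(A_k;r)$. Now (13) follows from (15) and $\rho=2\sigma_{\rm S}^2/\sigma^2$. ∎

Since (13) is uniform in $N$, the length of the train may tend to infinity before the noise is reduced. By Corollary 1, a bound of this form holds at every mean amplitude above $\pi^2/2$.

## IV. Conclusions

For admissible amplitude laws and noise satisfying (3), the growth rate $\frac12\log\mathrm{SNR}$ found in [5] is achievable on the stochastic NLSE itself. It holds for trains of any length, with all soliton interactions included and with no perturbative channel law. The sign of $\Lambda$ separates laws for which a multi-soliton train stays confined from laws for which none does, and the critical mean amplitude is $\pi^2/2$.

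The logarithmic growth is proved for decreasing noise at a fixed amplitude law and fibre length. No claim is made for increasing power at fixed noise, and the term $C(1+L^2)$ has not been optimised. Theorem 2 limits the confinement of pure multi-soliton waveforms and is not an upper bound on capacity. Laws with $\Lambda\ge0$ that are not admissible are covered by neither Theorem 1 nor Theorem 2.
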